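\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\Up}{\operatorname{Up}}
\begin{document}

\title{Credal Sets and Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short combinatorial game has exactly one mean value, and Harremo\"{e}s' Dutch Book Theorem for short games rests on this fact. We ask which sets of probability distributions can arise as the set of all mean values of a family of games. For games born by day $\omega$, the day on which the real numbers are completed, every non-empty closed convex set of distributions on a finite set arises. In fact the bounded gambles on a countable set can be identified with such games in a way that preserves sums, order and constants. The same method embeds every countable partially ordered Abelian group in the games born by day $\omega$. This adds an optimal birthday bound to Lurie's result that these groups embed in the class of all games. For short games, measured in a unit that may be infinitesimal, a closed convex set with non-empty interior arises exactly when its lower prevision can be computably approximated from below.
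\end{abstract}

\noindent\textbf{Keywords.} Combinatorial game, credal set, Dutch Book Theorem, lower prevision, mean value, partially ordered group.

\section{Introduction}

A payoff can fail to be a definite amount in two ways. It may be a \emph{gamble}, whose value depends on which horse wins a race. Or it may be a \emph{combinatorial game}, whose value depends on who gets to move. Both gambles and games can be added and compared, and both include the real numbers. In the theory of imprecise probabilities a gamble has a whole interval of mean values, determined by a convex set of distributions called a \emph{credal set} \cite{Walley}.

Games seem to behave differently. According to the mean value theorem, which goes back to J. Milnor and O. Hanner \cite{Milnor,Hanner,Conway}, the sum of $n$ copies of a short game stays within a bounded distance of $n$ times a fixed number. P. Harremo\"{e}s \cite{Harremoes} used this to prove a Dutch Book Theorem for bets that are paid in short games. His theorem does not contain the classical one, because most real numbers are not short. The first day in Conway's construction by which both kinds of payoff have been born is day $\omega$.

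Suppose that some non-negative games $H_{a}$ add up to $1$. Any additive and order preserving assignment of mean values that gives $1$ the value $1$ turns them into a probability vector. The games therefore carry a credal set of their own, although no chance and no beliefs are involved. Our question is \emph{which credal sets arise in this way}. We obtain the following answers.

\begin{itemize}
\item On a finite set, all credal sets arise from games born by day $\omega$. This follows from our main result, Theorem \ref{GambleThm}, which identifies the bounded gambles on a countable set with such games.

\item The Dutch Book Theorem for short games fails on day $\omega$. It can be repaired for bounded games by letting the mean value depend on the horse (Theorem \ref{DutchThm}).

\item Every second countable Abelian topological group with a closed partial order, and in particular every countable partially ordered Abelian group, is a group of games born by day $\omega$. For Borel embeddings of Polish groups, closedness is also necessary (Theorem \ref{GroupThm}).

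\item Short games become imprecise as well if the unit $1$ is replaced by a suitable infinitesimal game. Among credal sets with non-empty interior, the only restriction is a computability condition (Theorem \ref{ShortThm}).
\end{itemize}

The closest earlier result is J. Lurie's proof of Conway's conjecture that the games form a universally embedding partially ordered Abelian group \cite{Lurie}: an embedding of a subgroup can always be extended to the whole group. This gives the existence of the embeddings in Theorems \ref{GambleThm} and \ref{GroupThm} if no bound is put on the birthday. Our contribution is that all options can be taken to be short, so that a single move leads to a finite game. We borrow Lurie's plan of describing a new game by its comparisons with old ones, and of supplying auxiliary games to witness the inequalities that should fail. The work lies in finding witnesses that are short.

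D. Moews \cite{Moews} determined the group structure of the short games and their partially ordered cyclic subgroups. Our construction of short games simulates a machine. Computation has been built into impartial lattice games by A. Fink \cite{Fink} and by U. Larsson and J. W\"{a}stlund \cite{LW}, but their positions are not disjunctive sums of independent games. We code the states of a machine by unit vectors as in \cite{LW}, and we use the familiar device of letting the opponent challenge a zero test, as in \cite{NPR}.

\section{Mean values of games}

We refer to \cite{Conway,Siegel} for the basic theory, and we identify games that are equal. Recall that $G\not\leq0$ means that Left wins when she moves first, that is, $G^{L}\geq0$ for some Left option $G^{L}$. Every Left option satisfies $G^{L}\not\geq G$. By the \emph{gift horse principle}, any games with this property may be added as Left options without changing $G$, and similarly for Right.

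The short games form a countable group $\Sh$. They are taken in canonical form unless another form is given. A game is \emph{born by day $\omega$} if it has a form in which all options are short. The set $\mathbb{N}$ includes $0$.

A game $G$ is \emph{bounded} if it lies between two integers. In that case we put
\[
\lambda(G)=\inf\{r\in\mathbb{R}\mid G\leq r\}.
\]
The function $\lambda$ is monotone and subadditive, and $\lambda(G+r)=\lambda(G)+r$. By subadditivity the \emph{upper} and \emph{lower mean values}
\[
\overline{\mu}(G)=\lim_{n\rightarrow\infty}\frac{\lambda(n\cdot G)}{n},\qquad\underline{\mu}(G)=-\overline{\mu}(-G)
\]
exist. We need three classical facts about a short game $s$ \cite[Chapter II]{Siegel}.

\begin{itemize}
\item The game $s$ is bounded, and $\lambda(s)$ is its Left stop, which is a dyadic fraction.

\item (Mean value theorem) There are numbers $\mu(s)$ and $m$ such that $n\mu(s)-m\leq n\cdot s\leq n\mu(s)+m$ for all $n\in\mathbb{N}$. Hence $\mu$ is additive and monotone, and $\mu\leq\lambda$.

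\item (Number avoidance) If $s$ is not a number, $r$ is a dyadic fraction and $s+r\not\leq0$, then $s^{L}+r\geq0$ for some $s^{L}$.
\end{itemize}

A \emph{gamble} on a set $A$ of horses is a bounded function $f:A\rightarrow\mathbb{R}$, and $\Vert f\Vert=\sup|f|$. If $A$ is finite and $P=(p_{a})$ is a probability vector, we write $P(f)=\sum_{a}p_{a}f(a)$. A non-empty closed convex set $K$ of probability vectors has the \emph{lower prevision} $L_{K}(f)=\min_{P\in K}P(f)$. Strict separation and rational approximation show that
\begin{equation}
P\notin K\quad\Longrightarrow\quad P(f)<0<L_{K}(f)\text{ for some }f\in\mathbb{Z}^{A}. \label{sep}
\end{equation}

\begin{definition}
A \emph{partition} of a game $U>0$ is a finite family of games $H_{a}\geq0$, $a\in A$, with sum $U$. Its \emph{credal set} consists of the probability vectors $P$ such that $P(f)\geq0$ whenever $f\in\mathbb{Z}^{A}$ and $\sum_{a}f(a)\cdot H_{a}\geq0$.
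\end{definition}

Thus $P$ belongs to the credal set exactly when the prices $p_{a}$, quoted in the unit $U$, extend to an additive and monotone function on the group generated by the $H_{a}$.

\begin{example}
By the mean value theorem, the credal set of a partition of $1$ into short games is the single point $(\mu(H_{a}))_{a\in A}$.
\end{example}

\section{Dedekind sections of short games}

A real number is a section in the dyadic fractions. We shall form sections in the whole group $\Sh$. The first lemma says when such sections add up correctly.

\begin{lemma}
\label{SectionLemma}Let $E$ be an Abelian group, and let $\preceq$ be a translation invariant preorder on $\Sh\oplus E$ that agrees with $\leq$ on $\Sh$. Assume that whenever $s\in\Sh$, $f,g\in E$ and $s+f+g\not\preceq0$, one of the following holds.
\begin{enumerate}
\item[(i)] $s^{L}+f+g\succeq0$ for some $s^{L}$.
\item[(ii)] There is a short game $X\preceq g$ such that $s+f+X\not\preceq0$.
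\end{enumerate}
Then
\begin{equation}
\Gamma(f)=\bigl\{\,t\in\Sh:t\not\succeq f\ \bigm|\ t\in\Sh:t\not\preceq f\,\bigr\} \label{Gamma}
\end{equation}
is additive in $f$, and $s+\Gamma(f)\leq0$ if and only if $s+f\preceq0$.
\end{lemma}

\begin{proof}
We compare a game with the corresponding formal sum,
\[
G=s+\Gamma(f_{1})+\cdots+\Gamma(f_{k}),\qquad x=s+f_{1}+\cdots+f_{k},
\]
and claim that $G\leq0$ if and only if $x\preceq0$. Since $\Gamma(-f)=-\Gamma(f)$, the same then holds with the inequalities reversed. We use induction on $k$, and for fixed $k$ on the birthday of $s$. The case $k=0$ is an assumption.

Let $k\geq1$. A move by Left replaces $s$ by some $s^{L}$, or it replaces some $f_{i}$ by a short game $t\not\succeq f_{i}$. In both cases the new formal sum $x'$ satisfies $x'\not\succeq x$, and by induction the move wins if and only if $x'\succeq0$. If $x\preceq0$ there is therefore no winning move.

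If $x\not\preceq0$, put $f=f_{1}$ and $g=f_{2}+\cdots+f_{k}$. In case (i) Left wins by moving in $s$. In case (ii) the game $t=-s-X$ is a Left option of $\Gamma(f)$, and moving to it gives $x'=g-X\succeq0$. This proves the claim. Additivity follows by taking $s=0$ and the three elements $f$, $g$ and $-f-g$.
\end{proof}

The second lemma provides the witnesses $X$. One copy of $X$ must satisfy prescribed comparisons, while two or more copies should be so bad for Left that they cause no further trouble. We call a set of short games \emph{sinking} if, for every integer $r$, all but finitely many of its elements are $\leq r$.

\begin{lemma}
\label{WitnessLemma}Let $\mathcal{Y},\mathcal{Z}\subseteq\Sh$, where $-\mathcal{Y}$ and $\mathcal{Z}$ are sinking, and assume that $y\not\leq z$ for all $y\in\mathcal{Y}$ and $z\in\mathcal{Z}$. For every $N\geq0$ there is a short game $X$ such that
\[
X\leq y\ \ (y\in\mathcal{Y}),\qquad X\not\leq z\ \ (z\in\mathcal{Z}),\qquad k\cdot X\leq-kN\ \ (k\geq2).
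\]
In particular $\mu(X)\leq-N$.
\end{lemma}

\begin{proof}
Choose an integer $c\geq1$ such that $-c<y$ and $z<c$ for all $y$ and $z$. Add $c$ to $\mathcal{Y}$ and remove the elements greater than $c$. Add $-c$ to $\mathcal{Z}$ and remove the elements less than $-c$. The new sets are finite and satisfy the hypothesis, and it suffices to prove the lemma for them. Put
\[
X=\{\mathcal{Z}\mid-M\},
\]
where the integer $M\geq3N+2c$ is so large that $-M\leq y^{R}$ for all Right options of all $y\in\mathcal{Y}$.

Each $z$ is a Left option of $X$, so $X\not\leq z$. In $X-y$ a move by Left to $z-y$ loses by hypothesis, and a move to $X-y^{R}$ is answered by $-M-y^{R}\leq0$. Hence $X\leq y$, and in particular $X\leq c$.

In $X+X+(M-c)$ Right answers any move by moving in an untouched copy of $X$. This leaves $z-c$ or $X-c-1$, which are both $\leq0$. Thus $2\cdot X\leq c-M\leq-2N$ and $3\cdot X\leq2c-M\leq-3N$. Finally, every $k\geq2$ is a sum of twos and threes.
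\end{proof}

We shall apply the lemma repeatedly to produce sequences $X_{1},X_{2},\ldots$. In this context $m$ and $n$ denote finitely supported sequences of natural numbers, $\delta_{j}$ is the $j$th unit sequence, and $X[n]=\sum_{j}n_{j}\cdot X_{j}$. At stage $j$ we call $n$ \emph{old} if $n_{i}=0$ for all $i\geq j$. By the mean value theorem there is a constant $c_{j}\geq0$ such that
\begin{equation}
X[n]\leq\mu(X[n])+c_{j}\quad\text{for all old }n. \label{old}
\end{equation}

\section{Gambles may be identified with games}

\begin{theorem}
\label{GambleThm}Let $A$ be a non-empty finite or countable set. To every gamble $f$ on $A$ one can assign a game $\Gamma(f)$ born by day $\omega$ in such a way that
\begin{enumerate}
\item $\Gamma(f+g)=\Gamma(f)+\Gamma(g)$;
\item $\Gamma(f)\geq0$ if and only if $f(a)\geq0$ for all $a\in A$;
\item $\Gamma(r)=r$ for every real constant $r$.
\end{enumerate}
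Consequently $\underline{\mu}(\Gamma(f))=\inf f$ and $\overline{\mu}(\Gamma(f))=\sup f$.
\end{theorem}

\begin{proof}
Let $E$ be the group of gambles. Let $E_{0}$ be the countable subgroup of gambles that have dyadic values and are constant outside a finite set. Every gamble is the pointwise limit of an increasing sequence from $E_{0}$. List all elements of $\Sh\times E_{0}\times E_{0}$ as $(s_{j},d_{j},e_{j})$, $j=1,2,\ldots$, and put $e[n]=\sum_{j}n_{j}e_{j}$.

We shall choose short games $X_{j}$ and declare that $X_{j}$ lies below $e_{j}$. The best numerical upper bound for $s+f$ that follows from these declarations is
\[
v(s,f)=\inf_{n}v_{n}(s,f),\qquad v_{n}(s,f)=\lambda(s-X[n])+\sup(f+e[n]).
\]
Since $\lambda\geq\mu$ we have
\begin{equation}
v_{n}(s,f)\geq\mu(s)+\sup f+\sum_{j}n_{j}\bigl(-\mu(X_{j})-\Vert e_{j}\Vert\bigr). \label{bound}
\end{equation}

\emph{Step 1: the witnesses.} We choose the $X_{j}$ so that
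\begin{enumerate}
\item[(a)] $\mu(X_{j})+\Vert e_{j}\Vert\leq-j$;
\item[(b)] $\lambda(X[n])<\sup e[n]$ for all $n\neq0$;
\item[(c)] if $v(s_{j},d_{j}+e_{j})>0$ then $v(s_{j}+X_{j},d_{j})>0$.
\end{enumerate}
By (a) and (\ref{bound}), only finitely many $n$ give a value $v_{n}(s,f)$ below a given bound. All infima over $n$ will therefore be attained.

At stage $j$ let $w$ be the minimum of $v_{n}(s_{j},d_{j}+e_{j})$ over the old $n$. If $w>0$, choose a dyadic $\varepsilon$ with $0<2\varepsilon<w$, and let $\mathcal{Y}$ and $\mathcal{Z}$ consist of the short games
\begin{align*}
y_{m}&=\sup(e_{j}+e[m])-X[m]-\varepsilon,\\
z_{n}&=X[n]-s_{j}-\sup(d_{j}+e[n])+\varepsilon,
\end{align*}
where $m$ and $n$ are old. Then
\[
\lambda(y_{m}-z_{n})\geq v_{m+n}(s_{j},d_{j}+e_{j})-2\varepsilon>0,
\]
so $y_{m}\not\leq z_{n}$. If $w\leq0$, define $\mathcal{Y}$ in the same way with $\varepsilon=1$ and let $\mathcal{Z}$ be empty. The sets $-\mathcal{Y}$ and $\mathcal{Z}$ are sinking by (\ref{old}) and by (a) for the earlier stages. Let $X_{j}$ be given by Lemma \ref{WitnessLemma} with
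\[
N=j+\Vert e_{j}\Vert+\sum_{i<j}\bigl|\mu(s_{i}+X_{i})+\sup d_{i}\bigr|.
\]
Then (a) holds.

We prove (b) by induction on the stage. Let $n=m+k\delta_{j}$ with $m$ old. If $k=1$ the inequality follows from $X_{j}\leq y_{m}$. If $k\geq2$ then
\[
\lambda(X[n])\leq\lambda(X[m])-kN<\sup e[m]-k\Vert e_{j}\Vert\leq\sup e[n].
\]

For (c), assume that $v(s_{j},d_{j}+e_{j})>0$, so that $w>0$ at stage $j$. We check that $v_{n}(s_{j}+X_{j},d_{j})>0$ for every $n$.
\begin{itemize}
\item If $n$ is old, then $X_{j}\not\leq z_{n}$ gives $\lambda(X_{j}-z_{n})\geq0$, so the value is at least $\varepsilon$.
\item If $n_{j}\geq1$, the value equals $v_{n-\delta_{j}}(s_{j},d_{j}+e_{j})$, which is positive.
\item If $n_{i}\geq1$ for some $i>j$, the value is positive by (\ref{bound}) and the choice of $N$ at stage $i$.
\end{itemize}

\emph{Step 2: the preorder.} The function $v$ is subadditive in the pair $(s,f)$ and monotone in $f$. For a constant $r$ we have
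\begin{equation}
v(0,f)=\sup f,\qquad v(s,r)=\lambda(s)+r. \label{margins}
\end{equation}
Indeed, $n=0$ gives these values, and no $n$ gives less. In the first case this follows from (a) and (\ref{bound}), and in the second from (b) and the subadditivity of $\lambda$.

On $\Sh\oplus E$ we define $s+f\preceq0$ to mean
\[
\begin{array}{ll}
v(s,f)\leq0,&\text{if }f\text{ is not constant;}\\
s+r\leq0\text{ as a game,}&\text{if }f\text{ is the constant }r.
\end{array}
\]
In both cases $v(s,f)\leq0$. We must show that $s+f\preceq0$ and $t+g\preceq0$ imply $(s+t)+(f+g)\preceq0$. This follows from subadditivity if $f+g$ is not constant, and it is clear if both $f$ and $g$ are constant. In the remaining case $f+g=r$, and neither $f$ nor $g$ is constant. Choose $m$ and $n$ with $v_{m}(s,f)\leq0$ and $v_{n}(t,g)\leq0$. Then
\[
\lambda(s+t)\leq\lambda(X[m+n])-\sup(f+e[m])-\sup(g+e[n]).
\]
The right side is less than $-r$. For $m=n=0$ this holds because $\sup f+\sup g=r+\sup f-\inf f>r$, and otherwise it follows from (b). Hence $s+t+r<0$. We have obtained a translation invariant preorder that agrees with $\leq$ on $\Sh$.

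\emph{Step 3: the sections.} We verify the assumption of Lemma \ref{SectionLemma}. Let $s+f+g\not\preceq0$.

Suppose first that $v(s,f+g)\leq0$. Then $f+g$ is a constant $r$ with $\lambda(s)+r\leq0$ and $s+r\not\leq0$. It follows that $r=-\lambda(s)$ is dyadic and that $s$ is not a number. Number avoidance gives (i).

Suppose next that $v(s,f+g)>0$. Take increasing sequences in $E_{0}$ that converge pointwise to $f$ and $g$. Along these sequences $v_{n}(s,d+e)$ increases to $v_{n}(s,f+g)$, and for all but finitely many $n$ it is positive from the start. Hence there is an index $j$ with $s_{j}=s$, $d_{j}\leq f$, $e_{j}\leq g$ and $v(s,d_{j}+e_{j})>0$. By (c) we have $v(s+X_{j},f)>0$, so $s+f+X_{j}\not\preceq0$. Moreover $X_{j}\preceq g$. If $g$ is not constant, this holds because $v_{\delta_{j}}(X_{j},-g)=\sup(e_{j}-g)\leq0$. If $g$ is constant, it holds because $\lambda(X_{j})<\sup e_{j}\leq g$. This gives (ii).

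The map (\ref{Gamma}) is therefore additive, and by (\ref{margins}) we have $\Gamma(f)\leq0$ if and only if $\sup f\leq0$. Finally, $\Gamma(r)$ is obtained by adding gift horses to a form of $r$ with dyadic options, so $\Gamma(r)=r$. It follows that $\lambda(n\cdot\Gamma(f))=n\sup f$, which gives the mean values.
\end{proof}

The birthday cannot be improved. If $f$ is not constant, then the upper and lower mean values of $\Gamma(f)$ differ, so $\Gamma(f)$ is not short.

\begin{corollary}
\label{CredalCor}Every non-empty closed convex set $K$ of probability vectors on a finite set $A$ is the credal set of a partition of $1$ into games $H_{a}$ born by day $\omega$. The games can be chosen so that $\sum_{a}f(a)\cdot H_{a}$ has lower mean value $L_{K}(f)$ for all $f\in\mathbb{Z}^{A}$.
\end{corollary}

\begin{proof}
Let $P_{0},P_{1},\ldots$ be a dense sequence in $K$. Apply Theorem \ref{GambleThm} to the gambles on $\mathbb{N}$, and let $H_{a}$ be the game assigned to $i\mapsto P_{i}(1_{a})$, where $1_{a}$ is the indicator of $a$. Then $\sum_{a}f(a)\cdot H_{a}$ is the game assigned to $i\mapsto P_{i}(f)$. Its lower mean value is $L_{K}(f)$, and it is non-negative if and only if $L_{K}(f)\geq0$. Now use (\ref{sep}).
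\end{proof}

\section{Dutch books for bounded games}

We use the betting model of \cite{Harremoes}. There are finite sets $A$ of horses and $B$ of bookmakers. If horse $a$ wins, Alice plays Left in the game $G(a,b)$ against bookmaker $b$. A \emph{Dutch book} is a choice of $n_{b}\in\mathbb{N}$ such that $\sum_{b}n_{b}\cdot G(a,b)<0$ for every $a$.

If the games are short and there is no Dutch book, then Harremo\"{e}s' theorem provides $k_{a}\in\mathbb{N}$, not all zero, such that every game
\begin{equation}
\sum_{a\in A}k_{a}\cdot G(a,b),\qquad b\in B, \label{mix}
\end{equation}
has non-negative mean value. On day $\omega$ this fails by a positive margin.

\begin{example}
\label{FailEx}Let $H=\Gamma(f)$, where $f$ takes the two values $2$ and $-2$, and consider the payoffs
\[
\begin{array}{|c|c|c|}\hline
G&a_{1}&a_{2}\\\hline
b_{1}&7&-5\\\hline
b_{2}&-5&7\\\hline
b_{3}&H-1&-H-1\\\hline
\end{array}
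\]
For a portfolio $(n_{1},n_{2},n_{3})$ the upper mean values of the two games that Alice may have to play add up to $2(n_{1}+n_{2}+n_{3})$. Hence there is no Dutch book.

Now put $k=k_{1}+k_{2}$ and $\Delta=|k_{1}-k_{2}|$. For one of $b_{1}$ and $b_{2}$ the game (\ref{mix}) equals $k-6\Delta$, and for $b_{3}$ it is at most $2\Delta-k$. Whatever weights Alice gives to the horses, one of the games (\ref{mix}) is at most $-k/2$.
\end{example}

The remedy is to let the mean value depend on the horse. By a \emph{mean value} on a group of games containing $1$ we shall understand an additive and monotone real function that maps $1$ to $1$. The following result is an application of standard duality.

\begin{theorem}
\label{DutchThm}Let the games $G(a,b)$ be bounded, and let $\mathcal{G}$ be the group generated by them and $1$. Exactly one of the following holds.
\begin{enumerate}
\item There are $n_{b}\in\mathbb{N}$ such that $\sum_{b}n_{b}\cdot G(a,b)\leq-1$ for all $a$.
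\item There are a probability vector $(p_{a})$ and mean values $\mu_{a}$ on $\mathcal{G}$ such that $\sum_{a}p_{a}\mu_{a}(G(a,b))\geq0$ for all $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Applying $\mu_{a}$ and averaging shows that the cases exclude each other. The mean values are precisely the additive functions dominated by $\overline{\mu}$, and they form a compact convex set. The function $\overline{\mu}$ induces a sublinear function on $\mathcal{G}\otimes\mathbb{Q}$, so by the Hahn--Banach theorem it is the pointwise maximum of the mean values.

The vectors $\bigl(\sum_{a}p_{a}\mu_{a}(G(a,b))\bigr)_{b\in B}$ form a compact convex subset of $\mathbb{R}^{B}$. If it misses the non-negative orthant, then some non-negative vector $(n_{b})$ has negative inner product with all its points. By compactness we may take the $n_{b}$ to be integers. Then $\overline{\mu}\bigl(\sum_{b}n_{b}\cdot G(a,b)\bigr)<0$ for all $a$, and a large multiple of $(n_{b})$ gives the first case.
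\end{proof}

Example \ref{FailEx} shows that the $\mu_{a}$ cannot in general be taken to be equal.

\section{Other ordered groups}

The method is not restricted to gambles. By an \emph{embedding} we mean an additive map that preserves and reflects the order.

\begin{theorem}
\label{GroupThm}Let $E$ be a partially ordered Abelian group with a second countable group topology, and let $E_{+}=\{f\mid f\geq0\}$.
\begin{enumerate}
\item If $E_{+}$ is closed, then there is an embedding $\Gamma$ of $E$ in the games born by day $\omega$ such that the sets $\{f\mid s\leq\Gamma(f)\}$, $s\in\Sh$, are closed.
\item If $E$ is Polish and has an embedding in the games born by day $\omega$ for which these sets are Borel, then $E_{+}$ is closed.
\end{enumerate}
In particular every countable partially ordered Abelian group embeds in the games born by day $\omega$.
\end{theorem}

\begin{proof}
For the first part, list all triples $(s_{j},V_{j},W_{j})$ that consist of a short game and two non-empty sets from a countable base. Let $V[n]$ be the closure of the Minkowski sum of $E_{+}$ and $n_{j}$ copies of each $V_{j}$. Then $V[0]=E_{+}$ and $V[m]+V[n]\subseteq V[m+n]$. Given short games $X_{j}$, put
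\[
\Up(s)=\bigcup\{V[n]\mid s\leq X[n]\}.
\]
We choose the $X_{j}$ so that
\begin{enumerate}
\item[(a)] $\mu(X_{j})\leq-j$;
\item[(b)] if $0\in V[n]$ then $X[n]\leq0$;
\item[(c)] if $W_{j}$ misses $\Up(s_{j})+V_{j}$ then it misses $\Up(s_{j}+X_{j})$.
\end{enumerate}
At stage $j$ let
\begin{align*}
\mathcal{Y}&=\{-X[m]\mid m\text{ old},\ 0\in V[m+\delta_{j}]\},\\
\mathcal{Z}&=\{X[n]-s_{j}\mid n\text{ old},\ V[n]\cap W_{j}\neq\varnothing\}.
\end{align*}
If $y\leq z$ for some pair, we replace $\mathcal{Z}$ by the empty set. By (\ref{old}) we may apply Lemma \ref{WitnessLemma}, and we do so with $N=j+c_{j}+\sum_{i<j}|\mu(s_{i}+X_{i})|$. Then (a) holds. Condition (b) for $n=m+k\delta_{j}$ with $m$ old follows from the definition of $\mathcal{Y}$ if $k=1$, and from $X[n]\leq c_{j}-kN$ if $k\geq2$.

Assume the hypothesis of (c). Since $W_{j}$ is open,
\begin{equation}
s_{j}\leq X[n]\quad\Longrightarrow\quad V[n+\delta_{j}]\cap W_{j}=\varnothing. \label{miss}
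\end{equation}
A pair $y\leq z$ at stage $j$ would give $s_{j}\leq X[m+n]$, while $V[m+n+\delta_{j}]\supseteq V[n]$ would meet $W_{j}$. This contradicts (\ref{miss}), so $\mathcal{Z}$ was not replaced. Now let $s_{j}+X_{j}\leq X[n]$. Comparing mean values shows that $n_{i}=0$ for $i>j$. If $n_{j}\geq1$, then $V[n]$ misses $W_{j}$ by (\ref{miss}) applied to $n-\delta_{j}$. If $n$ is old, then $X_{j}\leq X[n]-s_{j}$, so the latter game is not in $\mathcal{Z}$, and again $V[n]$ misses $W_{j}$. This proves (c).

Define $s+f\preceq0$ to mean $-f\in\Up(s)$. Since $\Up(s)+\Up(t)\subseteq\Up(s+t)$, this gives a translation invariant preorder. It agrees with the order of $\Sh$ by (b), and with the order of $E$ because (a) gives $\Up(0)=E_{+}$. By (a) each $\Up(s)$ is a finite union of closed sets.

If $s+f+g\not\preceq0$, then $-f-g$ lies outside the closed set $\Up(s)$. Hence there is an index $j$ such that $s_{j}=s$, $g\in V_{j}$, $-f\in W_{j}$ and $W_{j}-V_{j}$ misses $\Up(s)$. Then $X_{j}\preceq g$, and $s+f+X_{j}\not\preceq0$ by (c). Lemma \ref{SectionLemma} gives the embedding. For a countable group we use the discrete topology.

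For the second part, let $T_{1},T_{2},\ldots$ list the sets $\{f\mid s\leq\Gamma(f)\}$ and $\{f\mid\Gamma(f)\not\leq s\}$. They are Borel and upward closed. If $f\not\leq g$, then Left has a winning move in $\Gamma(f)-\Gamma(g)$. So either a short Left option of $\Gamma(f)$ is $\geq\Gamma(g)$, or a short Right option of $\Gamma(g)$ is $\leq\Gamma(f)$. In both cases some $T_{i}$ contains $f$ but not $g$.

Let $u\notin E_{+}$. The Borel sets $D_{i}=\{f\in T_{i}\mid f+u\notin T_{i}\}$ cover $E$, so one of them is not meagre. By Pettis' theorem \cite[Theorem 9.9]{Kechris}, the corresponding difference set $D_{i}-D_{i}$ is a neighbourhood of $0$. For $f,g\in D_{i}$ we have $f\not\leq g+u$, so $u+D_{i}-D_{i}$ misses $E_{+}$. Hence $E_{+}$ is closed.
\end{proof}

Day $\omega$ is needed even for finite groups, because no short game has order $3$ \cite{Moews}.

\section{Credal sets of short games}

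The mean value theorem says nothing about a partition of an infinitesimal unit, since all its members have mean value zero. There are only countably many short games, so they cannot produce every credal set. They do, however, produce many.

\begin{theorem}
\label{ShortThm}Let $K$ be a closed convex set of probability vectors on a finite set $A$, with non-empty interior in the simplex. Then $K$ is the credal set of a partition of some $U>0$ into short games if and only if $\{f\in\mathbb{Z}^{A}\mid L_{K}(f)>0\}$ is recursively enumerable.
\end{theorem}

\begin{example}
For two horses, an interval $[\alpha,\beta]$ with $0\leq\alpha<\beta\leq1$ occurs exactly when $\alpha$ can be computably approximated from below and $\beta$ from above. Thus two finite games can determine the lower probability $1/\pi$, or a lower probability that is not computable.
\end{example}

We deduce the theorem from a result on sums $F[x]=\sum_{i}x_{i}\cdot F_{i}$.

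\begin{theorem}
\label{ConeThm}Let $C\subseteq\mathbb{N}^{k}\setminus\{0\}$ be recursively enumerable and closed under addition. There are infinitesimal short games $F_{1},\ldots,F_{k}$ with the following properties.
\begin{enumerate}
\item If $x\in\mathbb{Z}^{k}$ and $F[x]\geq0$, then $x\in C\cup\{0\}$.
\item If $x\in C$, then $F[Nx]>0$ for some integer $N\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{ShortThm}]
Comparison of short games is decidable, so the credal set of a short partition is cut out of the simplex by a recursive list of rational half-spaces. By compactness, $L_{K}(f)>0$ if and only if finitely many of these already force $P(f)>0$. This can be checked by linear programming, so the condition is necessary.

Conversely, let $C_{0}$ consist of the non-zero $f\in\mathbb{Z}^{A}$ with $L_{K}(f)>0$ or $f\geq0$. Choose $k=|A|$ linearly independent rational vectors $P_{i}\in K$ with common denominator $m$, and put $T(f)=(mP_{i}(f))_{i}$. The map $T$ is injective, and Theorem \ref{ConeThm} applies to $C=T(C_{0})$. Choose $N\geq1$ so that all the games $H_{a}=F[NT(1_{a})]$ are positive.

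If $\sum_{a}f(a)\cdot H_{a}\geq0$, then $Nf\in C_{0}\cup\{0\}$, so $L_{K}(f)\geq0$. Thus the credal set contains $K$. If $L_{K}(f)>0$, then a positive multiple of $\sum_{a}f(a)\cdot H_{a}$ is positive. By (\ref{sep}) the credal set is contained in $K$.
\end{proof}

The games $F_{i}$ will be made of threats. Right begins by making a threat. Before she answers it, Left carries out a computation by making larger threats of her own.

Let $\mathcal{R}$ be a finitely generated group of infinitesimal short games. We play each of its elements as a sum of copies of fixed generators and their negatives. There is then an integer $h\geq2$ such that every option of every element lies between $1-h$ and $h-1$. A \emph{Left threat} of integer size $h'\geq h$ is a game $\{h'\mid D\}$, where $D$ is a finite non-empty subset of $\mathcal{R}$ whose elements are called the \emph{replies}. A \emph{Right threat} has the form $\{D\mid-h'\}$.

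A \emph{threat game} is a short game in which both players have options, the Left options are Left threats, and the Right options are Right threats. The negative of a threat game is a threat game. A Right threat of size $h'$ has the stops $0$ and $-h'$. Both stops of a threat game are $0$, so it is infinitesimal.

\begin{lemma}
\label{ThreatLemma}Let $S$ be a sum of threat games, $\Theta$ a Right threat, and $\gamma\in\mathcal{R}$. If $S+\Theta+\gamma\not\leq0$, then one of the following holds.
\begin{enumerate}
\item[(i)] $S+\gamma+d\geq0$ for some reply $d$ to $\Theta$.
\item[(ii)] Some summand $F$ has a Left threat $\{h'\mid D\}$ such that $S'+\Theta+\gamma+d\not\leq0$ for all $d\in D$, where $S'$ is $S$ with $F$ removed.
\end{enumerate}
The converse holds if all Right threats have size $h$ and all Left threats have size $3h$.
\end{lemma}

\begin{proof}
A move by Left in $\gamma$ loses, because Right carries out $\Theta$ and leaves a negative game. A winning move in $\Theta$ gives (i), and a winning move in $S$ gives (ii).

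Conversely, (i) describes a winning move. Under (ii) Left makes the given threat. If Right replies to it, she wins by assumption. Otherwise Right carries out $\Theta$, makes a second threat, or moves in $\gamma$. The rest of the position is then greater than $-2h-1$, and Left wins by taking $3h$.
\end{proof}

Repeated use of the lemma gives the following rule.
\begin{quote}
($\dagger$) If $S+\gamma\geq0$ and Right chooses any of his threats in a summand, then $S'+\gamma'\geq0$ for some sum $S'$ obtained by removing this summand and possibly others. Here $\gamma'-\gamma$ is the sum of a reply to the chosen threat and one reply to a Left threat from each of the other removed summands.
\end{quote}

\begin{lemma}
\label{RegisterLemma}For every $l$ there is a group of infinitesimal short games, isomorphic to $\mathbb{Z}^{l}$, in which $0$ is the only non-negative element.
\end{lemma}

\begin{proof}
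Let $\mathcal{R}$ be generated by nimbers $\alpha_{1},\beta_{1},\ldots,\alpha_{l},\beta_{l}$ that are linearly independent over $\mathbb{Z}/2$, and put
\[
R_{i}=\bigl\{\{2\mid0\},\{2\mid\alpha_{i}\}\bigm|\{0\mid-2\},\{\beta_{i}\mid-2\}\bigr\}.
\]
Suppose that $R[x]+\gamma\geq0$ with $x\neq0$ and $\gamma\in\mathcal{R}$, and take $\sum_{i}|x_{i}|$ minimal. Negating $R_{i}$ interchanges $\alpha_{i}$ and $\beta_{i}$, so we may assume that some $x_{i}>0$. Right chooses the threat in $R_{i}$ whose reply makes the $\beta_{i}$-coordinate of the total nimber non-zero. No reply to a Left threat in this sum changes that coordinate. In ($\dagger$) the sum $S'$ is empty by minimality, so $\gamma'$ is a non-zero nimber with $\gamma'\geq0$. This is impossible.
\end{proof}

A \emph{program} has finitely many states, among them an initial state $q_{0}$ and some final states. It has finitely many integer \emph{work counters} and $k$ integer \emph{output counters}. Each state has finitely many instructions. An instruction has finitely many \emph{outcomes} $(q',u)$, each consisting of a new state and a vector to be added to the counters. Play starts in $q_{0}$ with all counters zero. In each step Left picks an instruction of the current state and Right picks its outcome. The play \emph{delivers} $x$ when the state is final, the work counters are zero and the output is $x$. We write $|x|=\sum_{i}x_{i}$.

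\begin{lemma}
\label{ProgramLemma}For $C$ as in Theorem \ref{ConeThm} there is a program with the following properties.
\begin{enumerate}
\item[(P1)] Right can ensure that nothing outside $C$ is delivered.
\item[(P2)] For each $x\in C$ there is an $N\geq1$ such that Left can force delivery of $Nx$ after exactly $N|x|-1$ steps.
\item[(P3)] Each instruction has two outcomes with different new states.
\end{enumerate}
\end{lemma}

\begin{proof}
Every recursively enumerable set is recognized by a machine with non-negative counters that can be incremented, tested for zero and decremented \cite{Minsky}. Consider a non-deterministic machine of this kind that guesses $x$, keeps a copy of it, and continues only if $x\in C$. It then runs through a loop any positive number of times, clears its work counters, and enters a final state, where it can only idle. In each pass it transfers each $x_{i}$ to a spare counter and back, and for each of these $x_{i}$ units it adds a constant $\kappa$ to the $i$th output counter in one step. A pass takes at most $\kappa_{0}|x|$ steps, with an integer $\kappa_{0}$ that does not depend on $x$ or $\kappa$. We take $\kappa=\kappa_{0}+2$. The final output is a positive multiple of $x$, so it lies in $C$.

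Left makes the non-deterministic choices. A test of a counter $z$ is replaced by two instructions. In one Left claims that $z=0$. In the other she claims that $z>0$, and $z$ is decreased by one. Right either lets the machine continue according to the claim, or sends it to an \emph{audit} state for that claim. In an audit state Left may repeatedly change the other work counters by $\pm1$ and add $\kappa$ to any output counter, and she may leave for the final state. She may never increase $z$, and she may decrease it only if her claim was $z>0$.

If Right audits the first false claim, then $z$ can never become zero, so nothing is delivered. This gives (P1).

For (P2), Left makes true claims and aims at $\ell$ passes, so that $N=\ell\kappa$. If she is audited, she clears the work counters and completes the output directly. Her work counters are bounded in terms of $x$ alone. In all cases she therefore needs at most $t+\ell(\kappa_{0}+1)|x|$ steps, where $t$ does not depend on $\ell$. For large $\ell$ this is less than $N|x|$, and she idles for the remaining steps.

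To obtain (P3), we give each state a twin with the same instructions, make the twin of the final state final, and offer every outcome with both twins.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ConeThm}]
Take $\mathcal{R}\cong\mathbb{Z}^{l}$ from Lemma \ref{RegisterLemma}. We arrange that its basis consists of vectors $g_{1},\ldots,g_{k}$ and two blocks $\sigma=1,2$. Each block has a basis vector for every state and every counter of the program. Let $\langle q,u\rangle_{\sigma}$ denote the basis vector of the state $q$ plus the counter vector $u$, placed in block $\sigma$. Let $o_{i}$ be the unit vector of the $i$th output counter.

The threat game $F_{i}$ has the following options, where Left threats have size $3h$ and Right threats have size $h$.
\begin{itemize}
\item For each $\sigma$ and each instruction of each state $q$, there is a Left threat with the replies $\langle q',u-o_{i}\rangle_{\sigma}-\langle q,0\rangle_{\sigma}$, one for each outcome $(q',u)$.
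\item There is a Left threat with the single reply $g_{i}$.
\item For each $\sigma$ there is a Right threat $\Theta_{i,\sigma}$ with the replies $\langle q_{0},-o_{i}\rangle_{\sigma}-\langle q,0\rangle_{\sigma}$, one for each final state $q$.
\end{itemize}
The terms $-o_{i}$ subtract the summands that have been used from the output.

\emph{Negative coefficients.} Suppose that $F[x]\geq0$ and $x_{i}<0$. Let Right first choose the threat in $-F_{i}$ with the reply $-g_{i}$, and apply ($\dagger$) until no summands remain. The result is a non-negative element of $\mathcal{R}$, so it is $0$. But its $g_{i}$-coordinate is negative, since no reply in this sum increases that coordinate. Hence $F[x]\geq0$ implies $x\in\mathbb{N}^{k}$.

\emph{The first property.} Call an element of $\mathcal{R}$ \emph{admissible} if all its $g_{j}$-coordinates are non-negative. We prove by induction on $|x|$ that if $x\in\mathbb{N}^{k}$, $\gamma$ is admissible and $F[x]+\gamma\geq0$, then $\gamma=0$ and $x\in C\cup\{0\}$. For $x=0$ this holds by the choice of $\mathcal{R}$.

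Otherwise fix $i$ with $x_{i}>0$ and a block $\sigma$. Call a pair $(y,\eta)$ \emph{good} if $0\leq y\leq x-\delta_{i}$, $\eta$ is admissible and
\[
F[y]+\Theta_{i,\sigma}+\eta-\langle q_{0},-o_{i}\rangle_{\sigma}\not\leq0.
\]
By Lemma \ref{ThreatLemma} and the induction hypothesis, a good pair satisfies one of the following.
\begin{enumerate}
\item[(i)] $\eta=\langle q,0\rangle_{\sigma}$ with $q$ final, and $y\in C\cup\{0\}$.
\item[(ii)] Some $F_{j}$ has a Left threat such that $(y-\delta_{j},\eta+d)$ is good for all its replies $d$.
\end{enumerate}
We claim that $\eta$ always has the form $\langle q,u\rangle_{\sigma}$, and that in case (ii) the threat comes from an instruction of this state $q$ in block $\sigma$. This is clear in case (i). In case (ii), induction on $|y|$ shows that all the elements $\eta+d$ have the stated form. This excludes the reply $g_{j}$, because $\eta$ is admissible. It also excludes instructions in the other block, because by (P3) two of their replies differ in that block. So the threat comes from an instruction of some state $q$ in block $\sigma$. Take two of its outcomes with new states $q'\neq q''$. The state parts of the two corresponding elements $\eta+d$ are basis vectors whose difference is the basis vector of $q'$ minus that of $q''$. They must therefore be the basis vectors of $q'$ and $q''$, and so the state part of $\eta$ is the basis vector of $q$. This proves the claim.

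Since Right may open with $\Theta_{i,\sigma}$, the pair $(x-\delta_{i},\gamma+\langle q_{0},-o_{i}\rangle_{\sigma})$ is good. Hence $\gamma$ is supported in block $\sigma$. This holds for both blocks, so $\gamma=0$.

Starting from this pair, let Right choose his replies according to (P1) until case (i) occurs. We obtain a play of the program that delivers the vector $x-y$ of used summands. Thus $x-y\in C$ and $y\in C\cup\{0\}$, so $x\in C$.

\emph{The second property.} Let $x\in C$ and take $N$ from (P2). In $F[Nx]$ Right can only open with some $\Theta_{i,\sigma}$, after which $N|x|-1$ summands remain. Left follows (P2) in block $\sigma$ and uses one summand for each step. When all have been used, the replies add up to $\langle q,o_{i}\rangle_{\sigma}-\langle q_{0},0\rangle_{\sigma}$ with $q$ final, and she has a reply to $\Theta_{i,\sigma}$ that leaves $0$. By the converse in Lemma \ref{ThreatLemma} and backward induction, $F[Nx]\geq0$. The inequality is strict, because $F[-Nx]\not\geq0$ by the first property.
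\end{proof}

\section{Discussion}

Imprecise probabilities are usually motivated by lack of information. Corollary \ref{CredalCor} shows that the same structures appear in games of perfect information without chance. In the game $\Gamma(f)$, the right to move first acts like the right to choose the winning horse, and this advantage is not diluted when many copies are played together.

The cause is that the options of $\Gamma(f)$ include arbitrarily large threats. S. Norton's short proof of the mean value theorem \cite{Conway} shows that this is necessary. Suppose that $G$ is bounded and that $G^{L}\leq G+c$ for all $G^{L}$, where $c\geq0$. If $r$ is the largest integer with $n\cdot G\not\leq r$, then Left's winning move in $n\cdot G-r$ gives $r-c\leq n\cdot G\leq r+1$. The upper and lower mean values of $G$ are then equal.

Two questions are left open here. Theorem \ref{ShortThm} does not describe the credal sets with empty interior that come from short games, because our construction needs the winning portfolios to lie in a rational simplicial cone. And Theorem \ref{GroupThm} characterizes the groups of games born by day $\omega$ only for Polish groups and Borel embeddings. We do not know a purely algebraic characterization.

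\end{document}
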